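# Nested Quasi-Monte Carlo Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference, like many learning tasks, minimizes a function whose gradient is an integral. Buchholz, Wenzel and Mandt (2018) showed that gradient descent with growing randomized quasi-Monte Carlo (RQMC) batches converges linearly on strongly convex objectives. Their bound amounts to $O(\kappa\varepsilon^{-1/2})$ integrand evaluations at accuracy $\varepsilon$ and condition number $\kappa$. We determine how far this cost can be reduced. If the integrand has one mixed derivative and is Lipschitz in the parameter in the corresponding Sobolev norm, a new nested method needs $O(\kappa^{2/3}\log(1/\varepsilon)+\varepsilon^{-1/3})$ evaluations, and no randomized algorithm does better. Under the uniform bound used in the original theorem, the optimal cost is $\Theta(\sqrt\kappa\log(1/\varepsilon)+\kappa^{1/3}\varepsilon^{-1/3})$. We treat every mixed smoothness $r\ge0$. In the Lipschitz setting, Nesterov's factor $\sqrt\kappa$ is attainable up to $\kappa^{o(1)}$ exactly when $r\ge3/2$.

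## 1 Introduction

When an objective is an expectation over a known distribution, the optimizer may choose where to evaluate the integrand. For smooth integrands, $N$ well-placed points give a variance of order $N^{-p}$ with $p>1$, whereas independent points give $p=1$. Buchholz et al. (2018) used this in variational inference. Their Theorem 3 shows that a fixed step size and geometrically growing RQMC batches beat the rate of stochastic gradient descent.

Every step of their method pays for a new accurate integral, so the cost of integration is multiplied by the condition number. Acceleration reduces this factor but does not remove it. We ask what the smallest possible total cost is.

Let $c$ be the strong convexity constant, $\sigma$ the size of the noise and $\Delta$ the initial error, and put $S=\sigma^2/(c\varepsilon)$. An integrand of mixed smoothness $r$ admits $p=2r+1$. Our contributions are these.

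- For integrands that are Lipschitz in the parameter and $p<4$, we give a method of cost $O(\kappa^{2/p}\log(\Delta/\varepsilon)+S^{1/p})$. For $p\ge4$, the factor $\kappa^{2/p}$ becomes $\kappa^{1/2+o(1)}$. The term $S^{1/p}$ is the cost of a single integral at the final accuracy.
- We prove a lower bound for all adaptive randomized algorithms. It matches up to constants for $p<4$, up to $\kappa^{o(1)}$ for $p=4$, and up to a power of $\log\kappa$ for $p>4$.
- Under a uniform bound alone, as in Buchholz et al., we show that the optimal cost has order $\sqrt\kappa\log(\Delta/\varepsilon)+\kappa^{(p-1)/(2p)}S^{1/p}$. Removing $\kappa$ from the second term therefore requires a further assumption.

Section 2 discusses earlier work. Section 3 presents the method and the theorems, Section 4 applies them to Gaussian variational families, and Section 5 concludes. The proofs are in the appendix.

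## 2 Related Work

**RQMC in variational inference.** Buchholz et al. (2018) work with a variance of order $N^{-2}$. Liu and Owen (2021) analyze quasi-Newton steps and note that scrambled nets can reach nearly $N^{-3}$ (Owen, 1997). Fujisawa and Sato (2021) reduce variance with gradient differences between iterates.

**Acceleration and variance reduction.** Lan (2012) and Ghadimi and Lan (2013) give optimal methods for independent samples of bounded variance. Snapshot gradients (Johnson and Zhang, 2013; Frostig et al., 2015) exploit noise that is Lipschitz in the parameter. Jiang and Pananjady (2026) combine both ideas and obtain nearly instance-optimal bounds for independent samples, which is the case $p=1$.

Paing and Jacot (2026) study oracles that charge $\delta^{-\gamma}$ for accuracy $\delta$. For $\gamma=2/p<2$, their accelerated bound contains $\kappa^{(p-1)/(2p)}$, while their lower bound contains no $\kappa$. Theorem 3 closes the corresponding gap for Monte Carlo objectives.

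The table compares costs for $r=1$ under the assumptions of Section 3.1. The middle three rows are our own computations, obtained by giving each type of method an optimal integration rule.

| Method | Assumption | Evaluations for small $\varepsilon$ |
|---|---|---|
| Buchholz et al., Theorem 3 | (U) | $\kappa\,(S+\Delta/\varepsilon)^{1/2}$ |
| Bound of Liu and Owen, gradient steps | (U) | $\kappa\log(\Delta/\varepsilon)+\kappa S^{1/3}$ |
| Acceleration (optimal by Theorem 3) | (U) | $\sqrt\kappa\log(\Delta/\varepsilon)+\kappa^{1/3}S^{1/3}$ |
| Acceleration with one snapshot | (Lip) | $\kappa\log(\Delta/\varepsilon)+S^{1/3}$ |
| Theorem 1 (optimal by Theorem 2) | (Lip) | $\kappa^{2/3}\log(\Delta/\varepsilon)+S^{1/3}$ |

**Techniques.** Replacing an accelerated step by an inner run comes from Catalyst (Lin et al., 2018) and gradient sliding (Lan and Ouyang, 2016). Recursive acceleration appears in Kelner et al. (2022) and Kovalev and Borodich (2024), nested snapshots in Zhou et al. (2018), and anchoring in Halpern (1967). Our addition is an inequality that reproduces itself across levels and absorbs the quadrature noise of each one.

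The lower bounds use the bumps of Bakhvalov (1959), the chains of Nemirovski and Yudin (1983) and Nesterov (2004), and local smoothing (Guzmán and Nemirovski, 2015; Diakonikolas and Guzmán, 2019). Hiding random directions behind rare oracle answers follows Woodworth and Srebro (2016) and Arjevani et al. (2023). Nested perturbations of a quadratic appear, for exact gradients on the line, in arXiv:2612.37288, Appendix A.3.

## 3 Nested Quasi-Monte Carlo Gradient Descent

Section 3.1 fixes the setting, Section 3.2 gives the algorithm, and Section 3.3 states the results.

### 3.1 Background: Monte Carlo Objectives

Let $\Lambda$ be a closed convex subset of a Euclidean space. Let $F$ be $c$-strongly convex on $\Lambda$, with $L$-Lipschitz gradient and minimizer $\lambda^\star$, and put $\kappa=L/c$. We know a point $\lambda_0\in\Lambda$ with $\frac c2\|\lambda_0-\lambda^\star\|^2\le\Delta$. The initial optimality gap is a valid $\Delta$. The gradient is

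$$\nabla F(\lambda)=\int_{[0,1]^d}g(u,\lambda)\,du$$

for a Borel function $g$. An algorithm sees the problem only through values of $g$, and each evaluation costs one unit. It has *accuracy* $\varepsilon$ if its output satisfies $\mathbb EF(\hat\lambda)-F(\lambda^\star)\le\varepsilon$.

**Smooth integrands.** Fix $r\ge0$ and put $p=2r+1$. Let $\mathcal H$ be the Sobolev space of mixed smoothness $r$ on the cube (Appendix A). For $r=1$, its norm measures the cross partial derivatives in $L^2$. Write $|\psi|_r=\|\psi-\int\psi\|_{\mathcal H}$. Constants in $O$ and $\lesssim$ depend only on $r$ and $d$.

For each $N\ge1$ there is a random linear rule $Q_N$ with $O(N)$ nodes such that

$$\mathbb EQ_N\psi=\int\psi,\qquad \mathbb E\Big\|Q_N\psi-\int\psi\Big\|^2\le N^{-p}|\psi|_r^2. \tag{1}$$

Every use of $Q_N$ below is randomized independently.

**Assumptions.** We consider two conditions.

- **(U)** $|g(\cdot,\lambda)|_r\le\sigma$ for all $\lambda$.
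- **(Lip)** $|g(\cdot,\lambda^\star)|_r\le\sigma$, and $|g(\cdot,\lambda)-g(\cdot,\lambda')|_r\le L\|\lambda-\lambda'\|$ for all $\lambda,\lambda'$.

Condition (U) with $r=1$ is the quantitative form of the hypothesis of Buchholz et al., who use cross partial derivatives and a variance constant uniform in $\lambda$. Condition (Lip) lets the noise grow away from the optimum. In it, $L$ bounds the Lipschitz constants of both the gradient and the noise.

### 3.2 The Nested Algorithm

We imitate a gradient step of length $1/\beta$, which may be far longer than $1/L$. One such step consists of about $3b$ accelerated steps, each shorter by a factor $b^2$, and these are built in the same way. Every level integrates only differences from its own starting point. The frequent short steps then need few samples.

Put $\theta_k=3/(k+2)$ and $\gamma_k=9k(k+1)/(k+2)$.

> **Algorithm 1:** $\mathrm{Step}_\beta(X,y,s)$
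>
> **Input:** a closed convex set $X\subset\Lambda$, a point $y\in X$ and a vector $s$.
>
> 1. If $\beta\ge2L$, return $(x,x)$ with $x=\mathrm{Proj}_X(y-s/\beta)$.
> 2. Choose an integer $b\ge3$. Set $T=3b-2$, $N=\lceil(18^3L^2/(b\beta^2))^{1/p}\rceil$ and $x_0=z_0=y$.
> 3. For $k=1,\dots,T$, with $A_k(v)=(1-\theta_k)x_{k-1}+\theta_kv$, compute
>    - $\bar z_k=y+(\gamma_{k-1}/\gamma_k)(z_{k-1}-y)$ and $y_k=A_k(\bar z_k)$;
>    - $s_k=s+Q_N[g(\cdot,y_k)-g(\cdot,y)]$;
>    - $(x_k,z_k')=\mathrm{Step}_{b^2\beta}(A_k(X),y_k,s_k)$ and $z_k=A_k^{-1}(z_k')$.
> 4. Return $(x_T,z_T)$.

Appendix B.1 specifies $b$, which is a constant when $p<4$. The outer loop has a fixed step length and increasing sample sizes. With $\Delta_t=2^{-t}\Delta$, let $\lambda_{t+1}$ be the first output of

$$\mathrm{Step}_{c/8}\big(\Lambda,\lambda_t,Q_{N_t}g(\cdot,\lambda_t)\big),\qquad N_t=\Big\lceil\Big(1536\kappa^2+\frac{768\sigma^2}{c\Delta_t}\Big)^{1/p}\Big\rceil. \tag{2}$$

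All projections are onto scaled translates of $\Lambda$. The method stores $O(\log(2\kappa))$ parameter vectors.

### 3.3 Theoretical Properties

**Integrands that are Lipschitz in the parameter.** For $K\ge1$ define

$$\Phi_p(K)=\begin{cases}K^{2/p},&p<4,\\ \sqrt K\,e^{2\sqrt{\log K}},&p=4,\\ \sqrt K\,(\log eK)^{\log3/\log(p/4)},&p>4.\end{cases}$$

**Theorem 1.** *Under (Lip), the iterates (2) satisfy $\mathbb EF(\lambda_t)-F(\lambda^\star)\le2^{-t}\Delta$ for all $t\ge1$. For $\varepsilon\le\Delta/2$, they reach accuracy $\varepsilon$ after*

$$O\Big(\Phi_p(\kappa)\log\frac\Delta\varepsilon+\Big(\frac{\sigma^2}{c\varepsilon}\Big)^{1/p}\Big)$$

*evaluations.*

For $r=1$ and $\sigma>0$, the gap after $n$ evaluations is eventually $O(\sigma^2/(cn^3))$. The guarantee of Buchholz et al. is no smaller than order $\kappa^2\sigma^2/(cn^2)$.

The next result allows any adaptive choice of $u$ and $\lambda$. Let $n_{\rm Lip}$ be the least $n$ for which some randomized algorithm with at most $n$ evaluations has accuracy $\varepsilon$ on all problems satisfying (Lip). Here $c,L,\sigma,\Delta$ are given and the dimension of $\lambda$ is arbitrary. Define $n_{\rm U}$ in the same way for (U).

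**Theorem 2.** *There are absolute constants $\kappa_0,\varepsilon_0>0$ such that, for $\kappa\ge\kappa_0$, $\sigma\ge0$ and $\varepsilon\le\varepsilon_0\Delta$,*

$$n_{\rm Lip}\gtrsim\kappa^{\max\{2/p,\,1/2\}}\log\frac\Delta\varepsilon+\Big(\frac{\sigma^2}{c\varepsilon}\Big)^{1/p}.$$

*This holds already for unconstrained problems.*

Theorem 1 is therefore optimal in all four problem constants and in $\varepsilon$ when $r<3/2$. The optimal exponent of $\kappa$ falls from $2$ at $r=0$ to $2/3$ at $r=1$, and equals $1/2$ from $r=3/2$ onward.

**Uniformly bounded integrands.** Without regularity in $\lambda$, the costs of optimization and integration do not separate.

**Theorem 3.** *In the parameter range of Theorem 2,*

$$n_{\rm U}\asymp\sqrt\kappa\log\frac\Delta\varepsilon+\kappa^{\frac{p-1}{2p}}\Big(\frac{\sigma^2}{c\varepsilon}\Big)^{1/p}.$$

*The lower bound holds already for unconstrained problems.*

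The upper bound is restarted stochastic acceleration with the rule (1). The new part is the lower bound, which shows that for every $p>1$ the leading term must depend on $\kappa$.

**Further remarks.** Strong convexity can be dropped.

**Corollary 4.** *Let $F$ be convex with $L$-Lipschitz gradient, let (Lip) hold at a minimizer $\lambda^\star$, and let $\|\lambda_0-\lambda^\star\|\le R$. Accuracy $\varepsilon\le LR^2$ is attainable with $O(\Phi_p(LR^2/\varepsilon)+(\sigma R/\varepsilon)^{2/p})$ evaluations. For $p<4$ and $\varepsilon/(LR^2)$ below an absolute constant, this is optimal up to constants.*

For $r=1$, the gap is $O((LR^2+\sigma R)n^{-3/2})$, which is the rate of integration itself.

The upper bounds use only (1). They therefore also hold for scrambled Sobol points with $r=1$ and any $p<3$ (Dick and Pillichshammer, 2010, Chapter 13).

## 4 Gaussian Variational Families

We check the assumptions for a standard class of models. Let the negative log joint density $V$ be $c$-strongly convex and infinitely differentiable on $\mathbb R^d$, with every derivative of polynomial growth. Bayesian logistic regression with a Gaussian prior is an example.

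Take the family $\mathcal N(\mu,AA^\top)$ with $A$ lower triangular. Let $\lambda=(\mu,A)$ range over a compact convex set $\Lambda$ on which all $A_{ii}>0$. Up to a constant, the negative evidence lower bound is

$$F(\lambda)=\mathbb EV(\mu+A\xi)-\sum_i\log A_{ii},\qquad\xi\sim\mathcal N(0,I).$$

It is $c$-strongly convex because $\mathbb E\|\mu+A\xi\|^2=\|\lambda\|^2$ (see Domke, 2020).

The inverse normal distribution function would give an unbounded integrand. We use a heavy-tailed change of variables instead, in the spirit of Ouyang et al. (2024). With $\xi_i=\tan(\pi(u_i-\frac12))$ and $\varphi$ the standard normal density, set

$$g(u,\lambda)=\Big[\prod_i\pi(1+\xi_i^2)\varphi(\xi_i)\Big]\nabla_\lambda V(\mu+A\xi)-\nabla_\lambda\sum_i\log A_{ii}.$$

Since $\partial_{u_i}=\pi(1+\xi_i^2)\partial_{\xi_i}$, each derivative of the first term in $(u,\lambda)$ is bounded by a polynomial times $e^{-\|\xi\|^2/2}$, uniformly on $\Lambda$. That term extends smoothly by zero outside the cube. The second term is smooth in $\lambda$ and does not depend on $u$. Hence (U) and (Lip) hold for every $r$, with $L$ and $\sigma$ depending on $r$, $V$ and $\Lambda$.

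## 5 Conclusion

We determined the cost of minimizing strongly convex Monte Carlo objectives up to constants, under (U) for all $r$ and under (Lip) for $r<3/2$. For $r\ge3/2$, a factor $\Phi_p(\kappa)/\sqrt\kappa$ remains between our bounds on the logarithmic term.

The results are theoretical, and we report no experiments. The constants are large and can grow quickly with $d$. The lower bounds concern general objectives with many parameters, so particular variational families may be easier.

## A Background on RQMC Rules

**The space.** For scalar $\psi$, let $\|\psi\|_{\mathcal H}^2$ be the infimum of $\int\prod_j(1+\xi_j^2)^r|\hat f(\xi)|^2d\xi$ over extensions $f$ of $\psi$ to $\mathbb R^d$. For vector-valued $\psi$, sum over the coordinates.

**The rule.** We use the following result (Ullrich, 2017, Theorem 15 and Section 5 of the arXiv version; unbiasedness is due to Krieg and Novak, 2017). The randomly shifted and dilated Frolov rule $M_n$, composed with a fixed change of variables, is linear and unbiased, and

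$$\mathbb E\Big|M_n\psi-\int\psi\Big|^2\lesssim n^{-p}\|\psi\|_{\mathcal H}^2.$$

Its nodes come from a fixed lattice scaled by $n^{-1/d}$, with dilations bounded above and below, so there are $O(n)$ of them.

Let $U$ be an independent uniform point. The rule $M_n\psi+(1-M_n1)\psi(U)$ is unbiased and exact for constants. For centered $\psi$, its variance is

$$\operatorname{Var}(M_n\psi)+\operatorname{Var}(M_n1)\|\psi\|_{L^2}^2\lesssim n^{-p}\|\psi\|_{\mathcal H}^2.$$

Taking $n$ to be a fixed multiple of $N$ and summing over coordinates gives (1).

**Bumps.** Partition the cube into $N$ equal slabs $I_1,\dots,I_N$ along $u_1$. For $N=1$ put $\psi_1=1$. For $N\ge2$ put $\psi_j(u)=N\phi(Nu_1-j+1)$, where $\phi\in C_c^\infty(0,1)$ has integral one.

Then $\psi_j$ has integral one and vanishes outside $I_j$. Multiplying by a fixed cutoff in the other variables and rescaling the Fourier transform gives $|\psi_j|_r\le C_1N^{p/2}$, with $C_1=C_1(r,d)$. For $t\ge0$, the choice $N=N[t]:=\max\{1,\lfloor(t/C_1)^{2/p}\rfloor\}$ therefore gives

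$$|\psi_j|_r\le t,\qquad N[t]\gtrsim t^{2/p}. \tag{3}$$

## B Proofs

### B.1 Proof of Theorem 1

Call a randomized procedure a *$\beta$-step* if, on each input $(X,y,s)$, it returns $x,z\in X$ such that for every $v\in X$

$$\mathbb E\Big[h(x)-h(v)+\frac\beta2\|z-v\|^2+\frac\beta{36}\|x-y\|^2\Big]\le\frac\beta2\|y-v\|^2, \tag{4}$$

where $h=F+\langle s-\nabla F(y),\cdot\rangle$. We will use the inequality

$$\langle e,w\rangle\ge-\frac\beta{72}\|w\|^2-\frac{18}\beta\|e\|^2. \tag{5}$$

Take $v=y$ in (4), and use $h(x)-h(y)\ge\langle s,x-y\rangle$ with (5). This shows $\mathbb E\|x-y\|^2+\mathbb E\|z-y\|^2\lesssim\|s\|^2/\beta^2$. All iterates below are therefore square integrable.

Now let $h$ be $F$ plus any linear function, and give a $\beta$-step the input $s=\nabla h(y)+e$ with $\mathbb Ee=0$. Conditionally on $e$, inequality (4) holds for $h+\langle e,\cdot\rangle$. Since $\mathbb E\langle e,y-v\rangle=0$, inequality (5) with $w=x-y$ yields

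$$\mathbb E\Big[h(x)-h(v)+\frac\beta2\|z-v\|^2+\frac\beta{72}\|x-y\|^2\Big]\le\frac\beta2\|y-v\|^2+\frac{18}\beta\mathbb E\|e\|^2. \tag{6}$$

**Lemma 5.** *Let $h$ be $F$ plus a linear function, let $b\ge3$ and $T=3b-2$, and put $\beta'=b^2\beta$. Run the loop of Algorithm 1 with any $\beta'$-step and with $s_k=\nabla h(y_k)+e_k$, where $e_k$ is square integrable and centered given the past. Put $W_k=k(k+1)(k+2)$ and*

$$Z=\sum_{k=1}^T\Big(3\|\bar z_k-y\|^2+\frac{W_k}{72}\|x_k-y_k\|^2\Big).$$

*Then, for $v\in X$,*

$$\mathbb E\Big[h(x_T)-h(v)+\frac\beta2\|z_T-v\|^2+\frac{\beta'Z}{W_T}\Big]\le\frac\beta2\|y-v\|^2+\frac{18}{\beta'W_T}\sum_{k=1}^TW_k\mathbb E\|e_k\|^2. \tag{7}$$

*Moreover, for $1\le k\le T$,*

$$W_k\max\{\|x_k-y\|^2,\|y_k-y\|^2\}\le27b^2Z. \tag{8}$$

*Proof.* By induction, $x_k,y_k,z_k,\bar z_k\in X$. The weights satisfy $W_0=\gamma_0=0$ and

$$W_k(1-\theta_k)=W_{k-1},\qquad W_k\theta_k^2=\gamma_k,\qquad\gamma_k-\gamma_{k-1}=9-\frac{18}{(k+1)(k+2)}\ge6.$$

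Apply (6) to the $k$th inner step, conditionally on the past, with comparison point $A_k(v)$. Convexity gives $h(A_k(v))\le(1-\theta_k)h(x_{k-1})+\theta_kh(v)$. Multiplying by $W_k$, we obtain

$$\begin{aligned}&\mathbb E\Big[W_k(h(x_k)-h(v))+\frac{\beta'\gamma_k}2\|z_k-v\|^2+\frac{\beta'W_k}{72}\|x_k-y_k\|^2\Big]\\&\quad\le\mathbb E\Big[W_{k-1}(h(x_{k-1})-h(v))+\frac{\beta'\gamma_k}2\|\bar z_k-v\|^2+\frac{18W_k}{\beta'}\|e_k\|^2\Big].\end{aligned}$$

With $\rho=\gamma_{k-1}/\gamma_k$, the definition of $\bar z_k$ gives

$$\gamma_k\|\bar z_k-v\|^2=\gamma_{k-1}\|z_{k-1}-v\|^2+(\gamma_k-\gamma_{k-1})\big(\|y-v\|^2-\rho\|z_{k-1}-y\|^2\big).$$

Since $\rho\ge\rho^2$, the subtracted term is at least $6\|\bar z_k-y\|^2$. Sum over $k$ and divide by $W_T$. As $\beta'\gamma_T/W_T=\beta'\theta_T^2=\beta$, this proves (7).

For (8), unroll the recursion:

$$W_k(x_k-y)=\sum_{i\le k}\big[W_i\theta_i(\bar z_i-y)+W_i(x_i-y_i)\big].$$

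The same sum without $W_k(x_k-y_k)$ equals $W_k(y_k-y)$. By Cauchy–Schwarz, both sums have squared norm at most

$$Z\sum_{i\le k}\Big(\frac{(W_i\theta_i)^2}3+72W_i\Big)\le ZW_k\big(k(k+1)+18(k+3)\big).$$

Here we used $W_i\theta_i=3i(i+1)$, $\sum_{i\le k}W_i\theta_i=W_k$ and $\sum_{i\le k}W_i=W_k(k+3)/4$. Finally, $T\ge7$ implies $T(T+1)+18(T+3)\le3(T+2)^2=27b^2$. ∎

**Lemma 6.** *Under (Lip), $\mathrm{Step}_\beta$ is a $\beta$-step. This holds for every convex $F$ with $L$-Lipschitz gradient.*

*Proof.* We argue by induction on the depth of the recursion. If $\beta\ge2L$, the projection satisfies

$$\langle s,x-v\rangle+\tfrac\beta2\|x-y\|^2+\tfrac\beta2\|x-v\|^2\le\tfrac\beta2\|y-v\|^2.$$

Convexity and smoothness give $h(x)-h(v)\le\langle s,x-v\rangle+\frac L2\|x-y\|^2$. Adding the two proves (4).

If $\beta<2L$, take $h$ as in (4). By (1) and (Lip), $e_k=s_k-\nabla h(y_k)$ is conditionally centered, with conditional second moment at most $N^{-p}L^2\|y_k-y\|^2$. By (8) and the choice of $N$,

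$$\frac{18}{\beta'}\sum_kW_k\mathbb E\|e_k\|^2\le\frac{18\cdot81\,b^3L^2}{\beta'N^p}\,\mathbb EZ\le\frac{\beta'}4\,\mathbb EZ.$$

Inequality (8) also gives $\frac\beta{36}\|x_T-y\|^2\le\frac34\beta'Z/W_T$. Substituting both bounds in (7) gives (4). ∎

**Cost of a step.** Put $K=2L/\beta$, and let $w(K)$ be the worst-case cost of $\mathrm{Step}_\beta$. For $K\le1$ it is zero. For $K>1$ we have $N\lesssim K^{2/p}$, so

$$w(K)\le CbK^{2/p}+3b\,w(K/b^2),\qquad C=C(r,d).$$

We choose $b$ so that $w(K)\lesssim\Phi_p(K)$. Write $\tilde w(K)=w(K)/\sqrt K$.

- If $p<4$, fix an integer $b\ge3$ with $3b^{1-4/p}\le\frac12$. Induction gives $w(K)\le2CbK^{2/p}$.
- If $p>4$, take $b=\max\{3,\lceil K^{1/2-2/p}\rceil\}\le3K^{1/2-2/p}$. Then $\tilde w(K)\le3C+3\tilde w(K/b^2)$ and $K/b^2\le\min\{K^{4/p},K/9\}$. The depth is $J\le\log\log(eK)/\log(p/4)+O(1)$, and $\tilde w(K)\lesssim3^J$.
- If $p=4$, let $K_0$ be the top-level value of $K$ and use $b=\lceil3e^{\sqrt{\log K_0}}\rceil$ throughout. The depth is $J\le1+\frac12\sqrt{\log K_0}$, and $\tilde w(K_0)\lesssim b3^J\lesssim e^{2\sqrt{\log K_0}}$.

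**Outer loop.** Suppose $\frac c2\mathbb E\|\lambda_t-\lambda^\star\|^2\le\Delta_t$, as holds for $t=0$. By (1) and (Lip), the error $e$ of $Q_{N_t}g(\cdot,\lambda_t)$ satisfies $\mathbb E\|e\|^2\le2N_t^{-p}(\sigma^2+2L^2\Delta_t/c)$. Apply (6) with $h=F$, $v=\lambda^\star$ and $\beta=c/8$:

$$\mathbb EF(\lambda_{t+1})-F(\lambda^\star)\le\frac{\Delta_t}8+\frac{288\sigma^2/c+576\kappa^2\Delta_t}{N_t^p}\le\frac{\Delta_t}2.$$

Strong convexity restores the hypothesis for $t+1$.

Stop after $\lceil\log_2(\Delta/\varepsilon)\rceil$ iterations. Iteration $t$ costs $O(N_t)+w(16\kappa)\lesssim\Phi_p(\kappa)+(\sigma^2/(c\Delta_t))^{1/p}$. The last terms form a geometric series with sum $O(S^{1/p})$. ∎

### B.2 Proof of Theorem 2

All lower bounds rest on one lemma. Fix integers $m,N,D\ge1$ and $\eta>0$, and let $\Lambda=\mathbb R^{mD}$. Let $v_i$ be uniform on $D^{-1/2}\{\pm1\}^D$ in the $i$th block of coordinates and zero elsewhere. Let $J_i$ be uniform on $\{1,\dots,N\}$. All these variables are independent, and the $v_i$ are orthonormal. Write

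$$\omega_k=(v_i,J_i)_{i\le k},\qquad t_i=\langle v_i,\lambda\rangle,\qquad B_i=\{\lambda:|t_i|>\eta\|\lambda\|\}.$$

For fixed $\lambda$, Chebyshev's inequality gives $\mathbb P(\lambda\in B_i)\le1/(D\eta^2)$.

Call an integrand $g$ determined by $\omega_m$ a *chain* if, for each $0\le k<m$, there are functions $g_k,g_k^+$ such that for all $\lambda\notin\bigcup_{i>k}B_i$,

$$g(u,\lambda)=\begin{cases}g_k(u,\lambda;\omega_k),&u\notin I_{J_{k+1}},\\ g_k^+(u,\lambda;\omega_{k+1}),&u\in I_{J_{k+1}}.\end{cases}$$

**Lemma 7.** *Let $g$ be a chain, and let $1\le j\le m$, $n\le jN/16$ and $D\ge4(n+1)m/\eta^2$. The output of any algorithm with at most $n$ evaluations lies outside $\bigcup_{i\ge j}B_i$ with probability at least $1/2$.*

*Proof.* Consider a simulated run with a counter $k$, initially zero. While $k<m$, answer a query with $g_k$ if $u\notin I_{J_{k+1}}$. Otherwise answer with $g_k^+$ and increase $k$ by one. Once $k=m$, answer with $g$.

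Treat the output as one more query point. The event that the counter is below $i$ before a given query is determined without $v_i$. On that event, so is the query. By a union bound, with probability at least $3/4$, no query point lies in a set $B_i$ with $i$ above the current counter. In that case the simulated and true runs agree.

Let $\tau_k$ be the number of simulated queries made at counter value $k$, or $\infty$ if the counter never reaches $k+1$. Given $\omega_k$ and the algorithm's seed, these queries follow a fixed list until one hits $I_{J_{k+1}}$. Hence $\mathbb P(\tau_k\le t)\le t/N$.

If the counter reaches $j$, at least $j/2$ of $\tau_0,\dots,\tau_{j-1}$ are at most $2n/j$. By Markov's inequality, this has probability at most $4n/(jN)\le1/4$. Outside the two exceptional events, the claim holds. ∎

Suppose, then, that every point outside $\bigcup_{i\ge j}B_i$ has gap at least $3\varepsilon$, for all $D$. Averaging over $\omega_m$ shows that accuracy $\varepsilon$ requires $n>jN/16$.

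We give three such chains, and the largest of their three bounds proves the theorem. Throughout, $\lambda_0=0$, $R=\sqrt{2\Delta/c}$, $\kappa\ge\kappa_0=129$, and $\varepsilon_0$ is a sufficiently small absolute constant.

**(a) The term $S^{1/p}$.** Take $m=j=1$, $\eta=\frac12$, $\delta^2=8c\varepsilon$ and $N=N[\sigma/\delta]$. Set

$$F=\tfrac c2\|\lambda\|^2-\delta t_1,\qquad g=c\lambda-\delta\psi_{J_1}(u)v_1.$$

This is a chain, and (3) gives (Lip). The minimizer $\lambda^\star=\delta v_1/c$ satisfies $\frac c2\|\lambda^\star\|^2=4\varepsilon\le\Delta$. Outside $B_1$, the gap is at least $(1-\eta^2)\delta^2/(2c)=3\varepsilon$. Thus $n\gtrsim S^{1/p}$.

**(b) The term $\kappa^{2/p}\log(\Delta/\varepsilon)$.** Here each new scale of the minimizer is hidden behind its own bump.

*The objective.* Fix a smooth $\chi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. For unit $v$, the Hessian of $x\mapsto\langle v,x\rangle\chi(\|x\|^2)$ has norm at most an absolute constant $M$, in every dimension. Put $q=\min\{1/32,1/(16M)\}$ and

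$$R_k=Rq^k,\qquad a_k=\sum_{i\le k}R_iv_i,\qquad\rho_k=\frac{R_{k-1}}8,\qquad\xi_k=\frac{\lambda-a_{k-1}}{\rho_k}.$$

If $\|\xi_{k+1}\|\le2$, then $\|\xi_k\|\le10q<\frac12$. The shells $\{\frac12\le\|\xi_k\|\le2\}$ are therefore disjoint. Define

$$F_k(\lambda)=c\|\lambda\|^2-2c\sum_{i\le k}R_i\rho_i\langle v_i,\xi_i\rangle\chi(\|\xi_i\|^2),\qquad F=F_m.$$

The Hessian of the $i$th term vanishes off the $i$th shell and has norm at most $16qMc\le c$. Hence $cI\preceq\nabla^2F\preceq3cI$. At $\lambda=a_m$, all $\|\xi_k\|<\frac12$, so the gradient vanishes. Thus $\lambda^\star=a_m$ and $\|\lambda^\star\|\le R$.

*The integrand.* Let $\zeta_1=1$, $\zeta_{m+1}=0$, and $\zeta_k=\min\{1,(2-\|\xi_k\|)_+\}$ for $2\le k\le m$. These functions are nonincreasing in $k$. With $P=\kappa/18$ and $N=N[P]$, set

$$\Psi(u,\lambda)=\sum_{k=1}^m(\zeta_k-\zeta_{k+1})\psi_{J_k}(u),\qquad g=\Psi\,\nabla F.$$

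Then $\int\Psi\,du=1$, $|\Psi|_r\le P$ and $g(\cdot,\lambda^\star)=0$.

Off the shells, $\Psi$ is locally constant in $\lambda$. On the $k$th shell, its local Lipschitz constant in $|\cdot|_r$ is at most $2P/\rho_k$, while $\|\nabla F\|\le3c\|\lambda-\lambda^\star\|\le\frac{15}2c\rho_k$. So $g$ has Lipschitz constant at most $3cP+15cP=L$, which proves (Lip).

*The chain property.* Take $\eta=q^m/4$. If $\|\lambda-a_k\|\le R_k/4$, then $t_k\ge3R_k/4$ and $\|\lambda\|\le2R$, so $\lambda\in B_k$. Consequently, $\lambda\notin B_{k+1}$ implies $\|\xi_i\|>2$ for all $i\ge k+2$, and

$$g=\Big[\sum_{i\le k}(\zeta_i-\zeta_{i+1})\psi_{J_i}+\zeta_{k+1}\psi_{J_{k+1}}\Big]\nabla F_{k+1}.$$

This depends only on $\omega_{k+1}$. If $u\notin I_{J_{k+1}}$, the last term in the bracket vanishes. The remaining sum vanishes unless $\zeta_{k+1}<1$, in which case $\|\xi_{k+1}\|>1$ and $\nabla F_{k+1}=\nabla F_k$. The answer then depends only on $\omega_k$.

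*The gap.* Outside $B_m$, the gap is at least $\frac c2(R_m/4)^2=\Delta q^{2m}/16$. This is at least $4\varepsilon$ for $j=m=\lfloor\log(\Delta/(64\varepsilon))/(2\log(1/q))\rfloor$. Hence $n\gtrsim mN\gtrsim\kappa^{2/p}\log(\Delta/\varepsilon)$.

**(c) The term $\sqrt\kappa\log(\Delta/\varepsilon)$.** This bound is classical. We include a proof that covers randomized, unbounded queries. Take $N=1$, $m=2j$, $\ell=L/20$ and $g=\nabla F_\eta$, where

$$F_\eta=c\|\lambda\|^2-\delta t_1+\ell\sum_{i<m}(f_i)_+^2,\qquad f_i=|t_i-t_{i+1}|-2\eta\|\lambda\|.$$

Both (U) and (Lip) hold with zero noise. Outside $\bigcup_{i>k}B_i$, the terms with $i>k$ have zero gradient, so $g$ is a chain.

The function $F_\eta$ is $C^1$, and it is piecewise $C^2$ along every line. Where $f_i>0$, the Hessian of $f_i^2$ is $2\nabla f_i\nabla f_i^\top$ plus a matrix between $-6\eta I$ and $0$. Also $\sum_i\langle\nabla f_i,w\rangle^2\le8(1+m\eta^2)\|w\|^2$. The curvature thus lies between $2c-6\eta m\ell$ and $2c+16\ell(1+m\eta^2)$, and hence in $[c,L]$ for small $\eta$.

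The minimizer $\lambda^\circ$ of the quadratic $F_0$ lies in the span of the $v_i$. Its stationarity equations give

$$t_i\propto\cosh\big((m-i+\tfrac12)\vartheta\big),\qquad\cosh\vartheta=1+\frac c{2\ell},$$

so $\vartheta\le\sqrt{20/\kappa}$. Choose $\delta>0$ such that $\|\lambda^\circ\|=R/2$. Since $e^{-\vartheta}t_i\le t_{i+1}\le t_i$, we have $\sum_{i>j}t_i^2\ge e^{-2j\vartheta}R^2/8$ at $\lambda^\circ$. In contrast, every $\lambda\notin\bigcup_{i>j}B_i$ has $\sum_{i>j}t_i^2\le m\eta^2\|\lambda\|^2$.

Because $|F_\eta-F_0|\le6\eta m\ell\|\lambda\|^2$, strong convexity gives $\lambda^\star\to\lambda^\circ$ as $\eta\to0$, uniformly in $D$ and $\omega_m$. For small $\eta$, it follows that $\|\lambda^\star\|\le R$ and that every such $\lambda$ is at distance at least $Re^{-j\vartheta}/4$ from $\lambda^\star$. Its gap is at least $\Delta e^{-2j\vartheta}/16$. This is at least $4\varepsilon$ for

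$$j=\Big\lfloor\frac{\log(\Delta/(64\varepsilon))}{2\vartheta}\Big\rfloor\gtrsim\sqrt\kappa\log\frac\Delta\varepsilon.\qquad∎$$

### B.3 Proof of Theorem 3

**Upper bound.** From $y=\lambda_t$, run the loop of Lemma 5 with $h=F$, $b=\lceil3\sqrt\kappa\rceil$, the projection step with $\beta'=2L$, and $s_k=Q_Ng(\cdot,y_k)$. Set $\lambda_{t+1}=x_T$. Here $\beta\le2c/9$ and $T+3\le13\sqrt\kappa$. If $\frac c2\mathbb E\|\lambda_t-\lambda^\star\|^2\le\Delta_t$, then (7) gives

$$\mathbb EF(\lambda_{t+1})-F(\lambda^\star)\le\frac{\Delta_t}4+\frac{30\sigma^2}{c\sqrt\kappa\,N^p}.$$

For $N=\lceil(120\sigma^2/(c\sqrt\kappa\,\Delta_t))^{1/p}\rceil$, this is at most $\Delta_t/2$. Summing the costs $O(TN)$ over $t<\lceil\log_2(\Delta/\varepsilon)\rceil$ gives the upper bound.

**Lower bound.** Construction (c) supplies the logarithmic term. For the other term, take

$$j=m=\lfloor\sqrt{\kappa/129}\rfloor,\quad\delta^2=16cm\varepsilon,\quad\nu=\frac\delta{8cm^2},\quad\tau=\frac\nu{16},\quad N=N[\sigma/\delta].$$

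*The objective.* Define the convex $1$-Lipschitz functions

$$H_k(\lambda)=\max\Big\{\|\lambda\|-\frac{2\delta}c,\ \max_{i\le k}(t_i-i\nu)\Big\},$$

and the Moreau envelope $H(\lambda)=\min_x\{H_m(x)+\|x-\lambda\|^2/(2\tau)\}$. The envelope is convex and lies between $H_m-\tau/2$ and $H_m$. Its gradient is $1/\tau$-Lipschitz and has norm at most one. The minimizing $x$ lies within distance $\tau$ of $\lambda$, so $\nabla H(\lambda)$ depends only on $H_m$ in that ball.

Set $F=\frac c2\|\lambda\|^2+\delta H$. Its gradient has Lipschitz constant at most $c+128cm^2\le L$.

*The integrand.* Let $k(\lambda)$ be the smallest $k\in\{1,\dots,m\}$ with $H_k(\lambda)\ge-(k+\frac12)\nu$, or $m$ if there is none. Set

$$g(u,\lambda)=c\lambda+\delta\,\psi_{J_{k(\lambda)}}(u)\,\nabla H(\lambda).$$

Then $\int g\,du=\nabla F$, and (3) gives (U), which requires no continuity in $\lambda$.

*The chain property.* Choose $\eta$ so small that $\eta x\le\max\{\nu/4,\,x-2\delta/c\}$ for all $x\ge0$. Let $0\le k<m$ and $\lambda\notin\bigcup_{i>k}B_i$. Then either $|t_i|\le\nu/4$ for all $i>k$, or $|t_i|\le\|\lambda\|-2\delta/c$ for all $i>k$. In both cases the following hold.

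1. $H_{k+1}(\lambda)\ge-(k+\frac54)\nu$. In particular, $k(\lambda)\le k+1$.
2. If $l\ge\max\{k,1\}$ and $H_l(\lambda)\ge-(l+\frac12)\nu$, then $t_i-i\nu\le H_l(\lambda)-\nu/4$ for all $i>l$.

In the situation of fact 2, $H_m=H_l$ within distance $\nu/8=2\tau$ of $\lambda$. So $\nabla H(\lambda)$ is determined by $v_1,\dots,v_l$. Taking $l=k+1$ shows that $g(u,\lambda)$ depends only on $\omega_{k+1}$.

Now let $u\notin I_{J_{k+1}}$. Whether $k(\lambda)\le k$, and its value if so, is determined by $\omega_k$. If $k(\lambda)=k+1$, then $g=c\lambda$. Otherwise $H_k(\lambda)\ge H_{k(\lambda)}(\lambda)\ge-(k+\frac12)\nu$, and fact 2 applies with $l=k$. The answer depends only on $\omega_k$ in either case.

*The gap.* Outside $B_m$, fact 1 with $k=m-1$ gives $H\ge-2m\nu$, so $F\ge-2m\nu\delta=-4\varepsilon$. At $\lambda=-\frac\delta{cm}\sum_iv_i$ we have $H\le-\delta/(cm)$, so $F\le-\delta^2/(2cm)=-8\varepsilon$. The gap outside $B_m$ is therefore at least $4\varepsilon$.

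It remains to check the starting point. Everywhere, $H\ge\frac1m\sum_it_i-2m\nu$, which gives $F\ge-12\varepsilon$. Since $F(0)\le0$, we obtain $\frac c2\|\lambda^\star\|^2\le12\varepsilon\le\Delta$. Lemma 7 now yields

$$n\gtrsim mN\gtrsim m\,(S/m)^{1/p}\asymp\kappa^{(p-1)/(2p)}S^{1/p}.\qquad∎$$

### B.4 Proof of Corollary 4

Call $\mathrm{Step}_\beta(\Lambda,\lambda_0,Q_Ng(\cdot,\lambda_0))$ once, with

$$\beta=\varepsilon/R^2,\qquad N=\big\lceil\big(72R^2(\sigma^2+L^2R^2)/\varepsilon^2\big)^{1/p}\big\rceil.$$

By Lemma 6 and (6), the expected gap is at most $\beta R^2/2+36(\sigma^2+L^2R^2)/(\beta N^p)\le\varepsilon$. The cost is $O(N)+w(2LR^2/\varepsilon)$, which gives the stated bound.

For optimality, apply Theorem 2 with $c=2\varepsilon/(\varepsilon_0R^2)$ and $\Delta=cR^2/2$. ∎
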